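# A Short Proof for Optimal Report-Sensitive Spot-Checking with Binary Grades

Claude

*Autonomous unpublished manuscript*

## Abstract

An instructor can motivate peer graders by occasionally comparing their grades with those of a teaching assistant (TA). Zarkoob, Fu and Leyton-Brown (2019) studied this method with two grades, known signal distributions, a fixed cost of effort, and a fixed reward for agreeing with the TA. They determined when truthful grading can be made a dominant strategy, and found the mechanism that does so with the least TA work. Their proof analyzes a convex program. We prove the full theorem without formulating an optimization problem or solving a system of equations. The key is a student who skips the work and tosses a coin, biased so that she looks exactly like a truthful grader whenever the TA assigns one particular grade. This deviation bounds each spot-checking probability separately, which gives both optimality and the necessity of the feasibility condition. The same proof covers graders with different costs and noise models.

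## 1 Introduction

Peer grading is useful only if students read the work they grade. A direct way to encourage this is *spot checking*: a TA sometimes grades the same assignment, and students are rewarded for agreeing with the TA. Since TA time is scarce, one wants to know how little checking suffices.

Gao et al. (2016) studied this question for mechanisms that check with a fixed probability. Zarkoob, Fu and Leyton-Brown (2019), henceforth ZFL, allowed the probability to depend on all the reported grades. Their main theorem (their Theorem 2) treats binary grades and a fixed reward for agreement. It characterizes when a dominant-strategy mechanism exists and gives an optimal one in closed form. In that mechanism, a student's chance of being checked depends on her own report alone.

ZFL's proof is the only one we know of. It relaxes the design problem to a convex program in $2n$ variables, where $n$ is the number of students. It then solves pairs of tight constraints, simplifies the resulting quotients, argues that the solution is locally optimal, and appeals to convexity. Further arguments handle infeasibility and misreporting.

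The form of the optimal mechanism is familiar from related problems. Rewarding agreement in inverse proportion to the prior probability of the answer is the idea of the Peer Truth Serum (Faltings et al., 2014; Radanovic et al., 2016). Papireddygari and Waggoner (2022) showed, by relating two optimization programs, that such rewards minimize the expected payment needed to make one agent acquire information. Jurca and Faltings (2009) used linear programming duality to find the cheapest peer-based payments for binary signals. These two optimality results concern expected payments, whereas TA workload is the expectation of a maximum over students.

This paper gives a direct proof of ZFL's theorem. We (1) exhibit a deviation whose loss involves only one spot-checking probability, so that the optimal value of that probability can be read off; (2) deduce a short proof of ZFL's comparison with mechanisms that check all students together, under two nondegeneracy conditions that we show are needed; and (3) prove ZFL's extension to heterogeneous graders, for which they gave a sketch. We keep their assumptions of binary grades, known distributions and a fixed agreement reward throughout.

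Several ingredients are borrowed. From ZFL we take the device of letting a student's classmates submit fixed reports, and the observation that classmates are irrelevant when checks depend only on one's own report. The quantity $J$ below is the index of Youden (1950). Goel and Faltings (2019) paid workers in proportion to this index, and our verification of incentive compatibility is essentially the binary case of theirs, with the TA in place of the ground truth. Our contribution is the coin-tossing lower bound, which replaces the convex program.

We describe the model in Section 2 and prove the main theorem in Section 3. We then turn to the comparison (Section 4) and to heterogeneous graders (Section 5), and conclude in Section 6.

## 2 Model

We use ZFL's model. An assignment has a hidden quality $q\in Q=\{a,b\}$ with a known prior, and is graded by $n\ge1$ students. Student $i$ can pay a cost $c>0$ to observe a signal $s_i\in Q$. The TA has a signal $s_{\mathrm{TA}}\in Q$ and reveals it honestly on request. Given $q$, all signals are independent and have the same known distribution.

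Write $P_l$ for the probability that a given grader's signal is $l$. For two distinct graders, write $P_{lm}$ for the probability that their signals are $l$ and $m$ respectively, and let $P_{l|m}=P_{lm}/P_m$. The grades are labeled so that $P_a\ge P_b$. We assume $P_b>0$, so that the conditional probabilities are defined. (If $P_b=0$, the signal is known in advance and no mechanism can make it worth paying for.)

**Strategy space.** A student either reports a grade without effort, or pays $c$ and reports some function of her signal. She is *truthful* if she pays $c$ and reports the signal itself. She may also randomize. This does not affect whether truthfulness is optimal, because the utility of a randomized strategy is an average of utilities of pure ones.

### 2.1 Spot-checking Mechanisms

**Definition 1 (Spot-checking mechanism).** Suppose exactly $k$ students report $a$. A *spot-checking mechanism* checks a student who reported $l$ with probability $x_l(k)\in[0,1]$, using randomness independent of the signals. By convention, $x_a(0)=x_b(n)=0$. A student receives $R>0$ if she is checked and her report equals $s_{\mathrm{TA}}$, and receives nothing otherwise. Her utility is her reward minus any cost of effort.

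**Definition 2 (DSIC and ICCP).** A mechanism is *dominant strategy incentive compatible* (DSIC) if truthfulness maximizes every student's expected utility, whatever the others do. It is *incentive compatible with conscientious plays* (ICCP) if this holds in the restricted game where anyone who observes a signal must report it.

**Definition 3 (TA workload).** Let $\pi_k$ be the probability that exactly $k$ students have signal $a$. The *workload* of a mechanism is
$$\sum_{k=0}^{n}\pi_k\max\{x_a(k),x_b(k)\},$$
the probability that the TA is needed when everyone is truthful.

### 2.2 PRSS and RSUS Mechanisms

**Definition 4 (PRSS mechanism).** A mechanism is *personal-report-sensitive* (PRSS) if a student's probability of being checked is determined by her own report.

**Definition 5 (RSUS mechanism).** A mechanism is *report-sensitive and uniform* (RSUS) if, when $k$ students report $a$, it checks everyone with some probability $x(k)$ and otherwise checks no one.

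## 3 Optimal DSIC Mechanisms

The following is ZFL's main theorem, stated with the coordinatewise form of optimality that our proof yields.

**Theorem 1.** *If $P_{a|a}-P_a\ge c/R$, then the PRSS mechanism that checks reports $a$ and $b$ with respective probabilities*
$$x_a^*=\frac{c/R}{P_{b|b}-P_b},\qquad x_b^*=\frac{c/R}{P_{a|a}-P_a}$$
*is DSIC and has the least workload of any DSIC spot-checking mechanism. Indeed, every DSIC mechanism satisfies $x_a(k+1)\ge x_a^*$ and $x_b(k)\ge x_b^*$ for $0\le k\le n-1$. If $P_{a|a}-P_a<c/R$, then no spot-checking mechanism is DSIC.*

We describe a strategy by how often it matches each grade that the TA might give. Step 1 then derives the lower bounds from a coin toss, and Step 2 shows that they are attained.

*Proof.* Define the *hit rates* of a student's report $r$ by $h_l=\Pr[r=l\mid s_{\mathrm{TA}}=l]$. If reports $a$ and $b$ are checked with fixed probabilities $x_a$ and $x_b$, her expected reward is
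$$R\,(P_a x_a h_a+P_b x_b h_b).\tag{1}$$
A report made without effort is independent of $s_{\mathrm{TA}}$, so its hit rates sum to $1$. The truthful hit rates are $P_{a|a}$ and $P_{b|b}$; call their sum $1+J$. Conditioning on the TA's signal gives $P_a=P_aP_{a|a}+P_b(1-P_{b|b})$. Subtracting this from $P_{a|a}$, and doing the same for $b$, we get
$$P_{a|a}-P_a=P_bJ,\qquad P_{b|b}-P_b=P_aJ.\tag{2}$$

**Step 1.** Take any DSIC mechanism and any student. Let her classmates submit fixed reports, $k$ of which are $a$. Then (1) applies with $x_a=x_a(k+1)$ and $x_b=x_b(k)$.

Suppose she skips the work and reports $a$ with probability $P_{a|a}$. Her hit rate $h_a$ is the same as if she were truthful. Her hit rates now sum to $1$ instead of $1+J$, so $h_b$ falls by exactly $J$. She therefore saves $c$ and loses $RP_bJ\,x_b(k)$. Neither this deviation nor its mirror image, reporting $b$ with probability $P_{b|b}$, can be profitable. Hence
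$$P_bJ\,x_b(k)\ge c/R,\qquad P_aJ\,x_a(k+1)\ge c/R.\tag{3}$$
Since $0\le x_b(k)\le1$, the first inequality forces $P_{a|a}-P_a=P_bJ\ge c/R$, which proves the nonexistence claim. By (2), the inequalities (3) then say that $x_b(k)\ge x_b^*$ and $x_a(k+1)\ge x_a^*$. Workload is nondecreasing in every checking probability, so no DSIC mechanism has a smaller workload than the stated one.

**Step 2.** Suppose $P_bJ\ge c/R$. Then $J>0$, and $x_l^*=c/(RP_lJ)$ lies in $(0,1]$ for both grades because $P_a\ge P_b$. With these probabilities, whatever the other students do, the reward (1) equals
$$\frac cJ\,(h_a+h_b).$$
A student who makes no effort thus has utility $c/J$. A student who observes her signal can report it, report a constant, or report its opposite. These choices give $h_a+h_b=1+J$, $1$ and $1-J$, respectively. The first is best, with utility $\frac cJ(1+J)-c=c/J$. So no strategy beats truthfulness. ∎

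*Remark.* In the language of linear programming, the coin toss is a dual certificate. It averages ZFL's constraints against always reporting $a$ and always reporting $b$, in such a way that $x_a(k+1)$ cancels. No calculation is needed to find the weights: a check on report $a$ pays only when the TA sees $a$, and on that event the coin and the truthful report have the same distribution.

## 4 Comparing Mechanisms

The optimal mechanism sometimes leaves a student unchecked even though the TA has already graded the assignment. ZFL's Theorem 4 says that checking everyone together requires strictly more work, even under the weaker ICCP requirement. They argue by solving a second linear program. We obtain the comparison from Section 3, adding the hypotheses $n\ge2$ and $P_{ab}>0$.

**Corollary 1.** *Suppose $P_a>P_b$, $P_{a|a}-P_a\ge c/R$, $n\ge2$ and $P_{ab}>0$. Then every ICCP RSUS mechanism has strictly greater workload than the mechanism of Theorem 1.*

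*Proof.* Nobody misreports an observed signal in Step 1, so (3) also holds for ICCP mechanisms. Thus $x(n)\ge x_a^*$, and $x(k)\ge x_b^*>x_a^*$ for $k<n$. Every term of the workload is therefore at least the corresponding term for the optimal mechanism. Since $P_b>0$ implies $\pi_0>0$, it suffices to rule out $x(0)=x_b^*$.

Suppose $x(0)=x_b^*$, and consider a student whose classmates all report $b$ without effort. She faces $x_b=x_b^*$ and, because $n\ge2$, $x_a=x(1)>x_a^*$. At $(x_a^*,x_b^*)$, Step 2 shows that she is indifferent between being truthful and reporting $a$ without effort. By (1), raising $x_a$ strictly favors the latter, whose hit rate $h_a=1$ exceeds $P_{a|a}=1-P_{ab}/P_a$. This contradicts ICCP. ∎

*Remark.* Neither added hypothesis can be dropped. If $n=1$, the optimal mechanism is itself RSUS. If $P_{ab}=0$, all signals agree almost surely and $J=1$. In that case take $x(n)=x_a^*$ and $x(k)=x_b^*$ for $k<n$, which gives the optimal workload. A student who reports a fixed grade without effort earns her truthful reward when the TA sees that grade, and nothing when the TA sees the other grade $l$. She loses at least $RP_lx_l^*=c$, so this RSUS mechanism is ICCP.

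## 5 Heterogeneous Signal Distributions

Now let student $i$ have her own cost $c_i>0$, and let each student and the TA have their own known signal distribution given $q$. Assume that $T_l=\Pr[s_{\mathrm{TA}}=l]$ is positive for both grades.

A mechanism checks student $i$ with probability $x_i^l(\vec r_{-i})$ when she reports $l$ and the others report $\vec r_{-i}$. Its workload is $\mathrm E\big[\max_i x_i^{s_i}(\vec s_{-i})\big]$. Put
$$\delta_{i,l}=\Pr[s_i=l\mid s_{\mathrm{TA}}=l]-\Pr[s_i=l].$$
The next statement is ZFL's Theorem 5.

**Theorem 2.** *A DSIC mechanism exists if and only if $\min\{\delta_{i,a},\delta_{i,b}\}\ge c_i/R$ for every $i$. In that case, the PRSS mechanism with*
$$x_i^a=\frac{c_i/R}{\delta_{i,b}},\qquad x_i^b=\frac{c_i/R}{\delta_{i,a}}$$
*is DSIC and has the least workload of any DSIC mechanism.*

*Proof.* Let the truthful hit rates of student $i$ sum to $1+J_i$. Formula (1) holds with $T_l$ in place of $P_l$. Conditioning on the TA's signal, as for (2), gives $\delta_{i,a}=T_bJ_i$ and $\delta_{i,b}=T_aJ_i$.

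**Step 1.** In a DSIC mechanism, fix the others' reports $\vec r_{-i}$. If student $i$ skips the work and reports $a$ with probability $\Pr[s_i=a\mid s_{\mathrm{TA}}=a]$, she keeps her truthful $h_a$ and lowers $h_b$ by $J_i$. This deviation and its mirror image give
$$\delta_{i,a}\,x_i^b(\vec r_{-i})\ge c_i/R,\qquad \delta_{i,b}\,x_i^a(\vec r_{-i})\ge c_i/R.$$
Since probabilities lie in $[0,1]$, the stated condition is necessary. Moreover, every checking probability is at least that of the stated mechanism, and hence so is the workload.

**Step 2.** Under the condition, $J_i>0$ and the stated probabilities lie in $(0,1]$. Student $i$'s expected reward is $(c_i/J_i)(h_a+h_b)$, whatever the others do. Without effort her utility is $c_i/J_i$. With effort, her pure strategies give $h_a+h_b\in\{1+J_i,\,1,\,1-J_i\}$. Her utility is then at most $c_i/J_i$, with equality when she is truthful. ∎

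## 6 Conclusion

With two grades, a student who does no work can imitate a truthful grader perfectly on either one of the TA's grades. Checks on the other grade must then repay the whole cost of effort. This bounds every checking probability from below, and a single mechanism meets all the bounds at once. That mechanism therefore minimizes every objective that is nondecreasing in the checking probabilities, TA workload among them.

With three or more grades, the same imitation can change several hit rates at once, so it bounds a linear combination of checking probabilities. Our argument does not determine the optimal mechanism in that setting.
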